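# Periodic Replay and the Sampling Limits of Self-Triggered Output-Feedback Control of Noisy LTI Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-triggered control (STC) chooses each sampling time from past measurements, in order to sample less than a fixed schedule. We bound what this choice can save under output feedback and measurement noise. The plants are clocked and linear time-invariant (LTI), with standard controllability, observability and rank properties. The self-triggered controllers may be nonlinear and have unlimited memory. We prove that any long sampling pattern produced by a finite-gain controller, on any trajectory, can be repeated periodically with a fixed number of added samples, under a linear controller whose input may vary between samples. Up to an arbitrarily small margin, the $\ell_2$ gain is preserved, and the peak gain grows by a factor $O(mn\ln^7 n)$ for $n$ states and $m$ inputs. A single-input example shows that a factor of order $n$ is unavoidable. It follows that the least self-triggered and time-triggered sampling rates agree for all but countably many prescribed $\ell_2$ gains. For controllable plants we also build an STC with zero-order hold that approaches this rate under small disturbances, at the cost of an offset in the performance bound.

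## 1 Introduction

Event-triggered control (ETC) and self-triggered control (STC) both aim to reduce the traffic of networked control loops. In ETC [20] the sensor watches the plant and decides when to transmit. In STC [15, 21, 22] the controller fixes the next sampling time in advance, so the sensor can sleep and the network can be scheduled. The price is that nothing is learned between samples.

This price is most visible when only a noisy output is measured. Output-feedback STC has been designed with observers [1] and with reachable sets [9]. Gleizer and Mazo [13] handle general dynamic controllers under bounded disturbances and noise, using an ellipsoidal estimator to sample no later than a reference ETC. Without a triggering margin, their inter-sample times fall to one clock period near the origin. They also report conservatism when disturbances lie well below their bounds, and suggest tighter sets and tighter optimization as remedies. Near-optimal sampling strategies are available for a fixed controller with noiseless state feedback [12]. However, we know of no general result that says how far *any* noisy output-feedback STC can go, or whether it can beat a schedule fixed offline.

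The closest limitation result is due to Antunes and Hespanha [3], who also characterize optimal fixed schedules for state feedback [4]. Under regularity assumptions, they show that no ETC improves both the $\ell_2$ gain and the worst-case rate of optimal periodic control. Our results differ in three ways: (i) they concern the smaller class of STC, but hold in every time window of every trajectory; (ii) the measurements are partial and noisy; and (iii) they cover the peak gain, which is the gain in input-to-state stability (ISS). Mirkin [17] treats $H_\infty$ control under intermittent sampling when the sensor side may filter the output between transmissions. In LQG control, measurement schedules can be optimized offline [16]. In worst-case recovery of linear functionals, adaptive measurements do not help [6, 11], and we borrow the indistinguishability argument of that theory. It does not by itself give a controller, because inputs must be chosen causally and their errors accumulate. Even with full sampling, nonlinear controllers can have a smaller peak gain than linear ones [19].

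We make two contributions. First, we prove that a pattern recorded from a finite-gain STC can be replayed periodically under a linear controller that sends input sequences to the actuator. Apart from a vanishing margin, nothing is lost in $\ell_2$ gain. For a fixed number of inputs, the largest possible loss in peak gain is of order $n$, up to logarithmic factors. The main technical step is an analytic partition of unity whose cost is nearly linear in $n$, however close the poles are to the unit circle. Second, for controllable plants, we turn the replayed controller into an STC with zero-order hold (ZOH) that keeps the replayed rate near the origin.

### 1.1 Notation

Time is $k\in\mathbb N_0$, and time intervals are sets of integers. The signal $z$ truncated after time $N$ is $z_{[N]}$. A filter is identified with its transfer function $f(\lambda)=\sum_k f_k\lambda^k$, and $f^*$ is the time-reversed, transposed filter. We write $\|f\|_1=\sum_k|f_k|$, with the Frobenius norm on coefficients. A stable causal rational $f$ is *inner* if $f^*f=I$. FIR means finite impulse response. The notation $a\lesssim b$ means that $a\le cb$ for an absolute constant $c$. We set $\inf\emptyset=\infty$.

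## 2 Preliminaries

### 2.1 Plant, controllers and gains

Consider the plant
$$
\begin{aligned}
x(k+1)&=Ax(k)+Bu(k)+Ew(k),\qquad x(0)=x_0,\\
y(k)&=Cx(k)+v(k),\\
z(k)&=Gx(k)+Hu(k),
\end{aligned}\tag{1}
$$
with state $x\in\mathbb R^n$, input $u\in\mathbb R^m$, measurement $y$ and regulated output $z$. The signal $\delta=(w,v)$ collects disturbance and noise. A continuous-time plant run on a clock, as in [13], has this form at the clock instants.

**Assumption 1.** $(A,B)$ is stabilizable, $(A,C)$ is observable, $(A,E)$ is controllable, and $\begin{bmatrix}A-\lambda I&B\\G&H\end{bmatrix}$ has full column rank for all $|\lambda|=1$.

This assumption holds throughout, and $p\in\{2,\infty\}$. For $p=2$ the pointwise norms are Euclidean. For $p=\infty$, $|\delta(k)|$ is any fixed norm and $|z(k)|$ is the maximum norm. The dimension of $z$ is arbitrary, so every polyhedral performance norm is covered.

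**Definition 1.** A *self-triggered controller* is a deterministic rule that decides whether $k$ is a sampling instant from the values of $y$ sampled before $k$, and computes $u(k)$ from those sampled up to and including $k$. It is *time-triggered* if its sampling instants do not depend on the data. It has a *ZOH* if $u$ changes only at sampling instants.

At each sample, such a controller can announce the next sampling instant and all inputs until then.

**Definition 2.** A controller *has $\ell_p$ gain $\gamma$* if there are a constant $\Gamma$ and finite functions $\beta_1,\beta_2$ such that, for all $x_0$, $\delta$ and $N$,
$$
\|(x,u)\|_\infty\le\Gamma\|\delta\|_\infty+\beta_1(x_0),\qquad
\|z_{[N]}\|_p\le\gamma\|\delta_{[N]}\|_p+\beta_2(x_0,N).\tag{2}
$$

The first inequality is weaker than finite-gain ISS. The offsets allow for triggering margins such as that of [13].

### 2.2 Inner functions and the distance formula

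For a gain $F$ and an invertible matrix $W$, let $U$ be the filter from $q$ to $z$ obtained from (1) with $u=Fx+Wq$.

**Lemma 1.**

(a) For every positive diagonal $M$ there are $F$ and $W$ such that $A+BF$ is Schur and $MU$ is inner [14].

(b) An inner column of McMillan degree at most $n$ is a product of at most $n$ factors $I+(b_k-1)P_k$ and a constant unit vector. Here $P_k$ is an orthogonal projection and $b_k(\lambda)=(\lambda-\bar a_k)/(1-a_k\lambda)$ with $|a_k|<1$ [2, Theorem 3.1].

(c) An inner $f$ with $m$ columns and degree at most $n$ satisfies $\|f\|_1\le\sqrt m+2n$.

Part (c) follows from the argument of Boyd and Doyle [8]. The Hankel matrix $(f_{i+j+1})$ is a sum of at most $n$ rank-one matrices of norm at most one. By Cauchy–Schwarz, each contributes at most one to the sum of the norms of the diagonal blocks, and at most one on the superdiagonal. These blocks are $f_1,f_2,\dots$, and $|f_0|\le\sqrt m$.

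**Theorem 1** (Arveson [5]). Let $Z$ be a bounded operator between Hilbert spaces. Let $\mathcal K_0\supseteq\mathcal K_1\supseteq\cdots$ and $\mathcal B_0\supseteq\mathcal B_1\supseteq\cdots$ be closed subspaces of its domain and codomain. Then
$$
\inf\{\|Z+X\|:X\mathcal K_t\subseteq\mathcal B_t\ \forall t\}=\sup_t\ \sup_{\delta\in\mathcal K_t,\ \|\delta\|\le1}\operatorname{dist}(Z\delta,\mathcal B_t).
$$

This is the distance formula for the nest generated by the subspaces $\mathcal B_t\oplus\mathcal K_t$. For its use in time-varying control, see [10].

## 3 Problem definition and sampling limits

The *rate* of a set of sampling instants $S$ is $\liminf_N|S\cap[0,N)|/N$. Let $r_p^{\rm ST}(\gamma)$ be the infimum of the rate over all self-triggered controllers with $\ell_p$ gain $\gamma$ and over all their trajectories. This is the most favorable count for STC. Let $r_p^{\rm TT}(\gamma)$ be the infimum over time-triggered controllers with $\ell_p$ gain $\gamma$ that are linear, periodic, finite-dimensional and exponentially stabilizing.

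**Problem 1.** Characterize $r_p^{\rm ST}$ in terms of the plant, and compare it with $r_p^{\rm TT}$.

### 3.1 Blind gain and main results

For $S\subseteq\mathbb N_0$, let $\mathcal K_t(S)$ be the space of all $\delta\in\ell_p$ that are *invisible before $t$*: with $x_0=0$ and $u=0$, they give $y(k)=0$ for every $k\in S$ with $k<t$.

**Definition 3.** The *blind gain* $\alpha_p(S)$ is the least $\alpha\in[0,\infty]$ such that
$$
\inf_u\|z\|_p\le\alpha\|\delta\|_p\qquad\text{for all }t\text{ and all }\delta\in\mathcal K_t(S).
$$
Here $x_0=0$, and $u$ ranges over the inputs that vanish before $t$ and keep $(x,u)$ bounded.

Thus $\alpha_p(S)$ is the cost of seeing nothing until $t$ and knowing everything afterwards. For a pattern $P\subseteq[0,T)$, put $P^+=P\cup[T,\infty)$, and define
$$
d_p(T,\gamma)=\inf\{|P|:P\subseteq[0,T),\ \alpha_p(P^+)\le\gamma\},\qquad
\rho_p(\gamma)=\sup_{T\geq1}\frac{d_p(T,\gamma)}{T}.\tag{3}
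$$

**Theorem 2.** Let $t_0+P$ be the sampling instants of a self-triggered controller in a window $[t_0,t_0+T)$, on the trajectory generated by $(x_0,\bar\delta)$.

(a) If the controller has $\ell_p$ gain $\gamma$, then $\alpha_p(P^+)\le\gamma$.

(b) Suppose instead that, from $x_0$, every $\delta$ with $\|\delta\|_\infty\le1$ gives bounded $(x,u)$ and $|z(k)|\le\gamma$ for $k\ge t_0$. If $\|\bar\delta\|_\infty\le1$ and $|\bar\delta(k)|\le\vartheta<1$ in the window, then $\alpha_\infty(P^+)\le\gamma/(1-\vartheta)$.

*Proof.* By causality we may set $\bar\delta=0$ after the window. Take a nonzero $\delta\in\mathcal K_t(P^+)$, delay it by $t_0$, and apply $\bar\delta\pm\sigma\delta$.

Before time $t_0+t$, both runs receive the same data as the run under $\bar\delta$. Indeed, equal data before $k$ give equal inputs before $k$ and the same sampling decision at $k$. The outputs at $k$ then differ by the open-loop output of $\pm\sigma\delta$, which is zero if $k$ is sampled.

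The difference of the two runs, divided by $2\sigma$, is therefore a trajectory of (1) driven by $\delta$. Its state is zero at $t_0$, and its input is zero before $t_0+t$. In case (a) it satisfies (2) with offsets that tend to zero as $\sigma\to\infty$, for each $N$. A pointwise convergent subsequence gives a bounded trajectory with $\|z\|_p\le\gamma\|\delta\|_p$. In case (b), take $\sigma=(1-\vartheta)/\|\delta\|_\infty$. ∎

Part (b) applies to designs that rely on known bounds, such as those of [9, 13], whatever sets they use. Our main result is the following converse, proved in Section 4.

**Theorem 3 (Periodic replay).** Under Assumption 1 there is a constant $c_0$, depending only on the plant and the norms, with the following property. Let $P\subseteq[0,T)$ satisfy $\alpha_p(P^+)\le\gamma$, let $4n\le L\le T$, and let $S$ be the $T$-periodic extension of $P\cup[0,L)$. Then some finite-dimensional linear $T$-periodic controller samples only on $S$, is exponentially stabilizing, and has $\ell_p$ gain
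$$
c_p\Big(\gamma+\frac{c_0(\gamma+1)}{L}\Big).
$$
Its input may vary between samples. With an absolute constant $c$, the factors are
$$
c_2=1,\qquad c_\infty=\min\big\{1+2(2n+\sqrt m)^2,\ \ c\,mn\ln^7(n+2)\big\}.
$$
If $z$ is scalar, one may take $c_\infty=(2n_++1)^2$, where $n_+$ is the number of finite invariant zeros of $(A,B,G,H)$ outside the unit circle. In particular, $c_\infty=1$ in the scalar minimum-phase case.

**Corollary 1.** For all $\gamma'>c_p\gamma$,
$$
r_p^{\rm TT}(\gamma')\le\rho_p(\gamma)\le r_p^{\rm ST}(\gamma)\le r_p^{\rm TT}(\gamma).\tag{4}
$$
If $c_p=1$, then $r_p^{\rm ST}(\gamma)=\rho_p(\gamma)=r_p^{\rm TT}(\gamma)$ for all but countably many $\gamma$.

*Proof.* By Theorem 2(a), every window of length $T$ contains at least $d_p(T,\gamma)$ samples. This gives the middle inequality, and the last is immediate. For the first, suppose that $\rho_p(\gamma)<\infty$, and fix $L$ so that the gain in Theorem 3 is at most $\gamma'$. A minimizing pattern gives a rate of at most $\rho_p(\gamma)+L/T$, and we let $T\to\infty$. The final claim holds wherever the monotone function $r_p^{\rm TT}$ is right-continuous. ∎

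**Remark 1.** These bounds do not apply to ETC. An event-triggered sensor would notice the perturbation $\sigma\delta$ in the proof of Theorem 2.

## 4 Controller implementation

We first show that repeating a pattern barely changes its blind gain. We then build a linear controller from the blind gain, and finally implement it with a ZOH.

**Lemma 2.** There is a constant $c_0$, depending only on the plant and the norms, such that $P$, $L$ and $S$ as in Theorem 3 satisfy $\alpha_p(S)<\gamma+c_0(\gamma+1)/L$.

The proof is in Appendix A. Next, choose $K$ with $(A-KC)^n=0$. Put $K(k)=K$ if $(k\bmod T)<n$, and $K(k)=0$ otherwise. With $A+BF$ Schur, consider the controller
$$
\begin{aligned}
\hat x(k+1)&=A\hat x(k)+Bu(k)+K(k)\eta(k),\\
u&=F\hat x+Wq,\qquad q=Q\eta,
\end{aligned}\tag{5}
$$
where $Q$ is causal and linear. The innovation $\eta$ equals $y-C\hat x$ on $S$ and zero elsewhere. The error $e=x-\hat x$ obeys
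$$
e(k+1)=Ae(k)+Ew(k)-K(k)\eta(k),\qquad \eta=Ce+v\ \text{ on }S.\tag{6}
$$
This system is deadbeat and does not depend on $u$. From zero initial conditions,
$$
\eta=V\delta,\qquad z=Z\delta+Uq,
$$
where $V$, $Z$ and $U$ are causal and $T$-periodic, with exponentially decaying kernels.

**Lemma 3.** If $\alpha_p(S)<\alpha'$, then for every stabilizing $F$ and invertible $W$ there is a $T$-periodic FIR $Q$ such that $Z+UQV$ has induced $\ell_p$ norm at most $c_p\alpha'$.

The proof is in Appendix B. For $p=\infty$ it rests on the following estimate, proved in Appendix C.

**Lemma 4.** For every real inner column $\varphi$ of degree at most $n$, there are finitely many real causal summable scalar filters $g_a,h_a$ such that
$$
\sum_a g_ah_a=1,\qquad \sum_a\|\varphi g_a\|_1\,\|h_a\varphi^*\|_1\lesssim n\ln^7(n+2).
$$

*Proof of Theorem 3.* Combine Lemmas 2 and 3. The closed loop is a cascade of (6), an FIR filter and a system with matrix $A+BF$. It is therefore exponentially stable. ∎

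Controller (5) needs a buffer at the actuator. To remove it, suppose that $A+BF$ is nilpotent for some $F$, as is the case when $(A,B)$ is controllable. Use this $F$ and $W=I$ in Lemma 3, and fix a margin $\epsilon>0$. Algorithm 1 sends large innovations to (5), and small ones to a controller that acts only during the added samples.

**Algorithm 1.** Start from $\hat x_1=\hat x_2=0$. At each $k$:

1. Set $\eta\leftarrow y(k)-C(\hat x_1+\hat x_2)$ if $k\in S$, and $\eta\leftarrow0$ otherwise.
2. Set $(\eta_1,\eta_2)\leftarrow(\eta,0)$ if $|\eta|>\epsilon$, and $(\eta_1,\eta_2)\leftarrow(0,\eta)$ otherwise.
3. Set $u_1\leftarrow F\hat x_1+(Q\eta_1)(k)$.
4. Set $u_2\leftarrow F\hat x_2$ if $(k\bmod T)<n$, and $u_2\leftarrow0$ otherwise.
5. Set $u(k)\leftarrow u_1+u_2$. Make $k$ a sampling instant if $k\in S$ or $u(k)\ne u(k-1)$.
6. Set $\hat x_i\leftarrow A\hat x_i+Bu_i+K(k)\eta_i$ for $i=1,2$.

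**Theorem 4.** In the setting of Theorem 3, let $A+BF$ be nilpotent. Then Algorithm 1 is a self-triggered controller with ZOH, and the loop is exponentially ISS. It has the $\ell_p$ gain of Theorem 3, with an additional offset $O(\epsilon(N+1)^{1/p})$ in (2). There are constants $D,c_1>0$, independent of $\epsilon$, such that an instant $k\ge D$ outside $S$ is used only if $|\delta(j)|>c_1\epsilon$ for some $j\in[k-D,k]$.

*Proof.* For $k\notin S$, the value $u(k)$ depends only on earlier measurements. Hence step 5 defines a self-triggered rule with ZOH.

The error $x-\hat x_1-\hat x_2$ obeys (6), so it and $\eta$ are the same as in the linear loop. Both maps $\eta_i\mapsto(\hat x_i,u_i)$ are FIR, and $|\eta_i|\le|\eta|$. This gives ISS with a transient of finite length. The signals $(x,u)$ differ from those of the linear loop by an FIR image of $\eta_2$, and $|\eta_2|\le\epsilon$. This gives the gain and the offset.

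Finally, $u_2$ changes only on $S$. For $k\ge T+n$, the value $\eta(k)$ is a uniformly bounded linear function of $\delta$ on $[k-T-n,k]$. So, for suitable $D$ and $c_1$, the bound $|\delta|\le c_1\epsilon$ on $[k-D,k]$ makes $\eta_1$ vanish long enough that $u_1(k)=u_1(k-1)=0$. ∎

**Remark 2.** Under the hypotheses of Theorem 4, for any $\ell_2$ gain above $\gamma$, the rate under small disturbances can be made at most $\rho_2(\gamma)$ plus an arbitrarily small amount. By (4), no STC with $\ell_2$ gain $\gamma$ goes below $\rho_2(\gamma)$ on any trajectory. In this sense $\rho_2$ is also the limit near the origin for the ZOH architecture of [13].

## 5 Examples

**Example 1 (a factor of order $n$ is necessary).** Let $n\ge3$, $m=1$, and
$$
x_1^+=w,\qquad x_2^+=x_1-u,\qquad x_{i+1}^+=x_i\ \ (2\le i<n),\qquad y=x+v.
$$
Let $|\delta|=\max\{|w|,n|v|_\infty\}$. Let $z$ list all sums $\pm x_2\pm\dots\pm x_n$, so that $|z|=\sum_{i\ge2}|x_i|$. Assumption 1 holds. The register $(x_2,\dots,x_n)$ stores the last $n-1$ values of $\xi=x_1-u$.

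Consider the controller that samples at time zero and applies $u=y_1$ at each sample. If $|y|_\infty\le1$, it skips the next instant and applies $u=0$ there. Otherwise it samples again at the next instant.

Put $\sigma=\|\delta\|_\infty$. Then $|\xi|\le\sigma/n$ at sampled instants, and $|\xi|\le\sigma$ at skipped ones. Given $k$, let $j<k$ be the last sample with $|y(j)|_\infty\le1$. Entries already in the register at time $j$ are at most $1+\sigma/n$ in modulus, and at most one later entry comes from a skipped instant. If there is no such $j$, nothing has been skipped. In both cases,
$$
|z(k)|\le2\sigma+n+|x_0|_1 .
$$
So the peak gain is 2. From $x_0=0$, the rate is $1/2$ whenever $\|\delta\|_\infty\le1/2$.

Now take any time-triggered controller, linear or not, with peak gain $\gamma$. At a skipped instant $k\ge1$, the input $u(k)$ does not depend on $w(k-1)$. One of the choices $w(k-1)=\pm\sigma$ therefore gives $|\xi(k)|\ge\sigma$. Letting $\sigma\to\infty$ shows that any $n-1$ consecutive positive instants contain at most $\gamma$ skipped ones. The rate is thus at least $1-\gamma/(n-1)$. Hence (4) forces
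$$
c_\infty\ge(n-1)/4 .
$$

**Example 2 (self-triggering saves updates of a ZOH).** For $0<b<1$, let
$$
x^+=-x+bu+w,\qquad y=x+v,\qquad z=x-u,\qquad |\delta|=\max\{|w|,|v|\}.
$$
The only zero is $b-1$, so $c_\infty=1$. An invisible disturbance can make $|x|$ equal to $1+j$, and no larger, $j$ steps after a sample at a positive time. Once the input is free, $u=x$ gives $z=0$ with bounded $x$. It follows that
$$
\rho_\infty(\gamma)=1/\lfloor\gamma\rfloor\qquad(\gamma\ge1).
$$
For each $b$ and each integer $\kappa\ge1$, Algorithm 1 therefore comes arbitrarily close to gain $\kappa$ and, under small disturbances, to rate $1/\kappa$.

In contrast, let a time-triggered controller with ZOH and peak gain $\gamma<1/b$ skip infinitely many instants. Apply $w(k)=\sigma(-1)^k$ and $v=0$ from $x_0=0$. Then $s(k)=(-1)^{k+1}x(k)$ satisfies
$$
s(k+1)\ge(1-b)s(k)+\sigma-b|z(k)|.
$$
If $k+1$ is skipped, then $|z(k+1)-z(k)|=|s(k+1)+s(k)|$. Letting $\sigma\to\infty$ and then $k\to\infty$ gives $(1-b\gamma)/b\le\gamma$. Hence $\gamma\ge1/(2b)$, which is unbounded as $b\to0$.

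## 6 Conclusions

We compared self-triggered and fixed sampling for clocked LTI plants with noisy outputs, under Assumption 1 and with the controller free to be redesigned. If the input may vary between samples, choosing sampling times online saves no measurements in the long run, up to an arbitrarily small margin in $\ell_2$ gain. In peak gain it is worth at most a factor nearly linear in the plant order, for a fixed number of inputs, and a linear factor does occur. With a ZOH the benefit can be unbounded, and Example 2 traces it to the actuator updates.

Some questions remain. We have not shown that the logarithms or the factor $m$ in $c_\infty$ are needed. Formula (3) involves a search over patterns, for which we give no efficient algorithm. Our arguments also use superposition, so they do not extend directly to nonlinear plants or parametric uncertainty.

## Appendix A. Proof of Lemma 2

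Call $[jT,jT+L)$ the $j$-th *burst*. Fix $t$ and $\delta\in\mathcal K_t(S)$, and let $x,y$ be the open-loop response. Let $J$ be the largest $j$ with $jT+L\le t$, or $J=0$ if there is none. In this appendix, $c$ denotes constants that depend only on the plant and the norms.

We cut the trajectory with a quadratic partition of unity $\sum_{j=0}^J\chi_j^2=1$. Initially $\chi_0=1$. In burst $j$, for $1\le j\le J$, the pair $(\chi_{j-1},\chi_j)$ moves along a quarter circle from $(1,0)$ to $(0,1)$. It does so in equal steps, at the instants $jT+n\le k\le jT+L-n$. There are no other changes, and every increment is at most $\pi/L$ in modulus.

The pair $(\chi_jx,\chi_j\delta)$ satisfies the open-loop equations except for the additional terms $(\chi_j(k)-\chi_j(k-1))x(k)$. Whenever such a term is nonzero, $y=0$ on $[k,k+n)$. Observability then gives
$$
|x(k)|\le c\sum_{i=0}^{n-1}|\delta(k+i)|.
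$$
By controllability of $(A,E)$, the term can be produced by an extra disturbance on $[k-n,k)$, and extra noise cancels the effect of this disturbance on the output in that interval. Adding these corrections gives open-loop trajectories
$$
x_j=\chi_jx+x_j',\qquad\delta_j=\chi_j\delta+\delta_j',\qquad y_j=\chi_jy .
$$
The corrections lie in the first $L-n$ instants of bursts $1,\dots,J$, and each burst involves at most two indices $j$. Their joint $\ell_p$ norm, over time and $j$, is at most $c\|\delta\|_p/L$.

Trajectory $j$ starts from the zero state at time $jT$, and $y_j$ vanishes on $(jT+P^+)\cap[0,t)$. So $\delta_j$, advanced by $jT$, belongs to $\mathcal K_{t-jT}(P^+)$. For $j<J$ the trajectory has ended before $t$, and therefore $z_j=Gx_j$ satisfies $\|z_j\|_p\le\gamma\|\delta_j\|_p$. For $j=J$ and any $\varepsilon>0$, some input $u$ that vanishes before $t$ gives a bounded trajectory with output $\|z_J\|_p\le\gamma\|\delta_J\|_p+\varepsilon$.

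Apply this $u$ together with $\delta$, and call the output $z$. Then $z=z_J$ from time $t-1$ on, and $\chi_jz=z_j-Gx_j'$ for every $j$. For $p=2$,
$$
\|z\|_2=\Big(\sum_j\|\chi_jz\|_2^2\Big)^{1/2}\le\Big(\gamma+\frac{c(\gamma+1)}L\Big)\|\delta\|_2+\varepsilon .
$$
For $p=\infty$, we get $|z(k)|\le\gamma(1+c/L)\|\delta\|_\infty+\varepsilon$ for $k\ge t-1$. For $k<t-1$ we have $z(k)=Gx(k)$, and the same bound follows by replacing $t$ with $k+1$. Let $\varepsilon\to0$, and take $c_0>c$. ∎

## Appendix B. Proof of Lemma 3

Write $\alpha=\alpha_p(S)$ and $\mathcal K_t=\mathcal K_t(S)$. Let $\mathcal Z$ be the convex set of maps $Z+UQV$ with $Q$ causal and bounded on $\ell_p$. These are the closed loops of the causal linear laws $\eta\mapsto u$ for which $\eta\mapsto(\hat x,u)$ is bounded. Hence $\mathcal Z$ does not depend on $(F,W)$, and in Steps 1–3 we choose this pair by Lemma 1(a).

**Step 1: reduction.** By (6), $e$ equals the open-loop state for as long as $\eta$ vanishes. Thus $\delta\in\mathcal K_t$ if and only if $V\delta$ vanishes before $t$.

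An input as in Definition 3 corresponds to the bounded signal $q=W^{-1}(u-F\hat x)$, which also vanishes before $t$. If $z,\delta\in\ell_2$, then $q=(MU)^*M(z-Z\delta)\in\ell_2$. Therefore
$$
\inf\{\|Z\delta+Uq\|_p:\ q\in\ell_p,\ q=0\text{ before }t\}\le\alpha\|\delta\|_p,\qquad\delta\in\mathcal K_t.\tag{7}
$$

The map $V$ has a bounded right inverse $V^+$ on signals supported on $S$. To see this, put $v=\eta-Ce$ and $w=F_Ee$ in (6), with $A+EF_E$ Schur.

Call a bounded linear map $Y$ *admissible* if $Y\delta$ vanishes before $t$ whenever $\delta\in\mathcal K_t$. Then $Q=YV^+$ is causal and bounded. Also $QV=Y$, because $Y$ vanishes on $\ker V$. So $Z+UY\in\mathcal Z$.

**Step 2: $p=2$.** Take $M=I$, so that $U$ is an isometry. Let $\mathcal B_t$ be the image under $U$ of the $\ell_2$ signals that vanish before $t$. By (7) and Theorem 1, some $X$ with $X\mathcal K_t\subseteq\mathcal B_t$ for all $t$ satisfies $\|Z+X\|<\alpha'$. Then $X=UY$ with $Y$ admissible.

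**Step 3: $p=\infty$.** Fix a positive probability vector $\mu$ on the components of $z$. Put $M=\operatorname{diag}(\sqrt{\mu_i})$, so that $|Mz|_2\le|z|$. Let $U_l$ be the columns of $U$, and let $\varphi_l=MU_l$. Extend signals by zero to negative times, let filters act by two-sided convolution, and put $\mathcal K_t=\ell_\infty$ for $t\le0$.

For each $l$, choose finitely many real causal summable filters with $\sum_ag_{la}h_{la}=1$. Define
$$
r_{la}=h_{la}\varphi_l^*MZ\delta,\qquad b_{la}=\|h_{la}\varphi_l^*\|_1 .
$$
We have $h_{la}\varphi_l^*MUq=h_{la}q_l$, which is zero at time $t$ if $q$ vanishes before $t+1$. Hence (7) gives
$$
|r_{la}(t)|\le\alpha b_{la}\|\delta\|_\infty,\qquad\delta\in\mathcal K_{t+1}.
$$
As in Smolyak's lemma (see [6]), the Hahn–Banach theorem splits this functional of $\delta$ as $r_{la}(t)=\hat r_{la}(t)+\tilde r_{la}(t)$. Here $\hat r_{la}(t)$ vanishes on $\mathcal K_{t+1}$, and $\tilde r_{la}(t)$ has norm at most $\alpha b_{la}$ on all of $\ell_\infty$. The map given by $(Y\delta)_l=-\sum_ag_{la}\hat r_{la}$ is admissible.

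Let $\Pi=\sum_{l,a}U_lg_{la}h_{la}\varphi_l^*M$, which satisfies $\Pi U=U$. Then
$$
(Z+UY)\delta=(I-\Pi)Z\delta+\sum_{l,a}U_lg_{la}\tilde r_{la}.\tag{8}
$$
The first term is unchanged if any $Uq$ is added to $Z\delta$, so (7) with $t=0$ applies to it. The gain $\gamma_i$ from $\delta$ to $z_i$ therefore satisfies
$$
\gamma_i\le\alpha\Big(1+2\sum_{l,a}\|U_{il}g_{la}\|_1\,b_{la}\Big).
$$
Cauchy–Schwarz, applied to each coefficient, gives $\sum_i\mu_i\|U_{il}g\|_1\le\|\varphi_lg\|_1$. Hence
$$
\sum_i\mu_i\gamma_i\le\alpha\Big(1+2\sum_{l,a}\|\varphi_lg_{la}\|_1\|h_{la}\varphi_l^*\|_1\Big).
$$
With the trivial choice $g=h=1$, the last sum is at most $\|MU\|_1^2\le(2n+\sqrt m)^2$, by Minkowski's inequality and Lemma 1(c). With Lemma 4 it is $\lesssim mn\ln^7(n+2)$. So, for every positive $\mu$, some element of $\mathcal Z$ has $\sum_i\mu_i\gamma_i\le c_\infty\alpha$.

Each $\gamma_i$ is a convex function on $\mathcal Z$. Suppose that no element had $\max_i\gamma_i<c_\infty\alpha'$. Separation in finite dimensions would then give a probability vector $\mu$ with $\sum_i\mu_i\gamma_i\ge c_\infty\alpha'$ on all of $\mathcal Z$. Mixing $\mu$ with a small multiple of the uniform vector contradicts the bound just proved.

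If $z$ is scalar, then $m=1$ and $\Pi=I$. With $g=h=1$, (8) gives the gain $\alpha\|U\|_1^2$. Here $U$ is a delay times an inner function of degree at most $n_+$, so $\|U\|_1\le2n_++1$.

**Step 4: a periodic FIR parameter.** Return to the given $(F,W)$. In both cases we have a causal bounded $Q$ with $\|Z+UQV\|<c_p\alpha'$. We use the averaging argument of [10, 18].

Let $\Lambda$ be the delay by $T$, and $\Lambda^*$ the advance by $T$. Causality and periodicity give
$$
\Lambda^{*j}(Z+UQV)\Lambda^j=Z+U(\Lambda^{*j}Q\Lambda^j)V .
$$
So the Cesàro means of $\Lambda^{*j}Q\Lambda^j$ do not increase the closed-loop norm. A subsequence converges entrywise to a bounded, causal, $T$-periodic $\bar Q$. The limit does not increase the norm either, since the norm of a causal operator is the supremum of the norms of its finite sections.

For $p=\infty$, the kernel of $\bar Q$ is summable and can be truncated. For $p=2$, group time into blocks of length $T$, and replace $\lambda$ by $r\lambda$, with $r<1$, in all four transfer functions. By the maximum principle the norm does not increase. The functions $Z,U,V$ change uniformly little as $r\to1$, and $\bar Q(r\lambda)$ has a summable kernel, which can be truncated. ∎

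## Appendix C. Proof of Lemma 4

We build a telescoping analytic partition of unity, in the spirit of Bourgain [7]. Each piece will involve only $O(\ln n)$ significant time scales.

We may assume that $n\ge3$ and that $\varphi$ is not constant. Put $\ell=\ln n$ and $R=n^{24}$. Write $\lambda=e^{2\pi i\theta}$ with $\theta\in\mathbb R/\mathbb Z$. Distances are measured on this circle, and a prime denotes $d/d\theta$.

**Construction.** A *factor* with center $s$ and width $d\in(0,1]$ is a matrix function $\beta$ of operator norm at most one such that, for some constant matrix $\beta_\infty$,
$$
|\beta(\theta)-\beta_\infty|\lesssim\frac{d^{1/2}}{(d+|\theta-s|)^{1/2}},\qquad
|\beta'(\theta)|\lesssim\frac{d^{1/2}}{(d+|\theta-s|)^{3/2}}.\tag{9}
$$
In particular, $\int|\beta'|\lesssim1$ and $|\beta'|\lesssim1/(d+|\theta-s|)$. Define
$$
\psi_{s,d}(\lambda)=\frac d{1-(1-d)e^{-2\pi is}\lambda}.
$$
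On the circle, $|\psi|$ is comparable to $d/(d+|\theta-s|)$, and $|\psi'|\lesssim|\psi|^2/d$. On the closed disc, $\operatorname{Re}\psi\ge|\psi|^2>0$. Hence $(\psi/2)^{1/2}$ and $(1-\psi/2)^{1/2}$ are factors, analytic near the closed disc, and
$$
\tfrac14\le|1-\psi/2|^2\le1-\tfrac34|\psi|^2.\tag{10}
$$
In Lemma 1(b), write $a_k=(1-d_k)e^{-2\pi i\theta_k}$. Then $b_k=-\bar a_k+(2-d_k)\lambda\psi_{\theta_k,d_k}$. So $I+(b_k-1)P_k$ and its conjugate are factors with center $\theta_k$ and width $d_k$. We call them *pole factors*.

Let $\Theta$ consist of the points $\theta_k$ and $\theta_k+d_k/2$. It divides the circle into at most $2n$ *gaps*. Let $\mathcal I$ consist of the whole circle and of every dyadic arc, of any length $\omega$, that contains an endpoint of a gap with length in $[\omega/R^2,\omega R^2]$. There are $\lesssim n\ell$ such arcs, and at most $2n$ of each length. For each $I\in\mathcal I$, choose a *center* $\theta_I\in I\cap\Theta$, and put $\psi_I=\psi_{\theta_I,|I|}$. The family has the following property.

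**(G)** If $\omega$ is a dyadic length and $s,s_1\in\Theta$ satisfy $\omega\le|s-s_1|\le R^2\omega$, then some $I\in\mathcal I$ has $|I|=\omega$ and $|\theta_I-s|\le2\omega$.

Indeed, walk along the shorter arc from $s$ to $s_1$. The first gap of length at least $\omega/(2n)$ starts within $\omega$ of $s$. Take the dyadic arc that contains its starting point.

List the arcs by increasing length as $I_1,\dots,I_J$, repeating each one $\nu$ times. Let $I_{J+1}$ be the whole circle. With $\Phi_j=\prod_{i\le j}(1-\psi_{I_i}/2)$, define
$$
g_j=(\Phi_{j-1}\psi_{I_j}/2)^{1/2}\quad(j\le J),\qquad g_{J+1}=\Phi_J^{1/2},
$$
taking square roots factor by factor. Telescoping gives $\sum_jg_j^2=1$. By (10) we can choose $\nu\lesssim\ell$ such that
$$
|g_j(\theta)|\le R^{-1/2}\quad\text{if }|\theta-\theta_I|\le10|I|\text{ for some }I\in\mathcal I\text{ shorter than }I_j.\tag{11}
$$
Since $|g_j|^2\le|\psi_{I_j}|$, we also have
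$$
|g_j(\theta)|\lesssim R^{-1/2}\quad\text{if }|\theta-\theta_{I_j}|>R|I_j|.\tag{12}
$$
Let $f_j$ denote either $\varphi g_j$ or $\bar\varphi g_j$. It is a product of at most $D=n+J+1\lesssim n\ell^2$ factors, all centered in $\Theta$, and a constant unit vector.

**Step 1: overlap.** We show that $\sum_j|g_j(\theta)|^2\lesssim\ell^3$ for every $\theta$.

Call $I$ *near* if $|\theta-\theta_I|\le R|I|$. By (12), the other arcs contribute $\lesssim D/R\lesssim1$. Arcs of one length are disjoint and number at most $2n$. A harmonic sum therefore bounds the contribution of each length by $\lesssim\nu\ell\lesssim\ell^2$.

Let a shortest near arc have length $\omega_1$ and center $s_1$. Among near arcs of length at least $R\omega_1$, if there are any, let a shortest one have length $\omega_2$ and center $s_2$. Then $|\theta-s_1|\le\omega_2$. If $|s_1-s_2|<\omega_2$, then $|\theta-s_2|\le2\omega_2$. Otherwise $\omega_2\le|s_1-s_2|\le(R+1)\omega_2$, and (G) gives an arc of length $\omega_2$ centered within $3\omega_2$ of $\theta$. In both cases (11) applies to all arcs longer than $\omega_2$.

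Only $\omega_2$ and the $\lesssim\ell$ lengths in $[\omega_1,R\omega_1)$ remain, which proves the claim.

The product rule and the lower bound in (10) give
$$
|f_j'|\lesssim|g_j|\sum_\beta|\beta'|+|(\psi_{I_j}^{1/2})'|.
$$
Here the sum runs over the pole factors and all $(1-\psi_{I_i}/2)^{1/2}$ with $i\le J$. Since $|f_j|=|g_j|$, we obtain
$$
\sum_j\int|f_j||f_j'|\lesssim\ell^3D\lesssim n\ell^5.\tag{13}
$$

**Step 2: each piece has at most two ranges of scales.** Fix $j$, and write $f=f_j$, $I=I_j$ and $\omega=|I|$. We find $\omega_*\le\omega$ with the following property. If $0<\tau\le1/4$ and
$$
\tau\notin[\omega_*/R,R^2\omega_*]\cup[\omega/R,R^2\omega],\tag{14}
$$
then
$$
|f(\theta+\tau)-f(\theta)|\lesssim DR^{-1/2}\quad\text{outside a set of measure}\lesssim\tau/R.\tag{15}
$$

For $\tau>R^2\omega$, this follows from (12). For $\tau<\omega/R$, again by (12), it suffices to treat arcs $[\theta,\theta+\tau]$ contained in
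$$
\mathcal N=\{\theta:|\theta-\theta_I|\le(R+1)\omega\}.
$$
Let $\Theta_I$ be the part of $\Theta$ within $2R\omega$ of $\theta_I$, and let $\Delta$ be its diameter. Call a factor of $f$ *narrow* if its center lies in $\Theta_I$ and its width is less than $\omega$. Every other factor satisfies $|\beta'|\lesssim1/\omega$ on $\mathcal N$.

*Case A: $\Delta\ge\omega$, or no factor is narrow.* Put $\omega_*=\omega$. If $\Delta\ge\omega$, every point of $\Theta_I$ has another at a distance in $[\omega/2,4R\omega]$. Apply (G) with length $\omega/2$. Then (11) gives $|f|\le R^{-1/2}$ within distance $\omega$ of $\Theta_I$. Elsewhere the narrow factors satisfy $|\beta'|\lesssim1/\omega$.

*Case B: $\Delta<\omega$, and some factor is narrow.* Among the arcs of $\mathcal I$ that are shorter than $I$ and centered in $\Theta_I$, take a longest one. Let $\omega_*$ be its length and $\theta_*$ its center. We check that it exists and that $\Delta\le2\omega_*$.

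If $\Delta>0$, apply (G) to a pair at distance $\Delta$, with a dyadic length in $(\Delta/2,\Delta]$. The resulting center lies within $3\omega$ of $\theta_I$, and hence in $\Theta_I$. A narrow pole factor has both $\theta_k$ and $\theta_k+d_k/2$ in $\Theta_I$, so $d_k\le2\Delta$. If $\Delta=0$, the narrow factor must therefore come from an arc, and this arc qualifies.

Thus every narrow factor has width at most $4\omega_*$ and center within $2\omega_*$ of $\theta_*$. By (11), $|f|\le R^{-1/2}$ within $10\omega_*$ of $\theta_*$. Elsewhere the narrow factors satisfy $|\beta'|\lesssim1/\omega_*$.

In both cases, each point of $\mathcal N$ satisfies $|f|\le R^{-1/2}$ or $|f'|\lesssim D/\omega_*$. This proves (15) for $\tau<\omega_*/R$: integrate $f'$ from each end of the arc up to the first point where $|f|\le R^{-1/2}$, or across the whole arc if there is no such point.

The remaining range $R^2\omega_*<\tau<\omega/R$ occurs only in Case B. Outside a set of measure $4R\omega_*\le4\tau/R$, both $\theta$ and $\theta+\tau$ are at least $R\omega_*$ away from $\theta_*$. By (9), each narrow factor is then within $\lesssim R^{-1/2}$ of its constant $\beta_\infty$ at both points. Each other factor changes by $\lesssim\tau/\omega\le1/R$. Telescoping the product proves (15).

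**Step 3: summing the coefficients.** For $i\ge0$, let $m_i$ be the sum of the norms of the Fourier coefficients of $f$ with index $2^i\le|k|<2^{i+1}$. Put $\tau=2^{-i-2}$. Cauchy–Schwarz and Parseval give Bernstein's estimate
$$
m_i^2\lesssim\tau^{-1}\int|f(\theta+\tau)-f(\theta)|^2\,d\theta .
$$
We bound the right-hand side in three ways.

First, let $\varrho=|f(\theta+\tau)-f(\theta)|$. One endpoint has $|f|\ge\varrho/2$, and the path of $f$ between the endpoints has length at least $\varrho$. Hence $\int_\theta^{\theta+\tau}|f||f'|\ge\varrho^2/8$, and so
$$
m_i^2\lesssim\int|f||f'|.\tag{16}
$$

Second, suppose that (14) holds. Then (15), together with $|f|\le1$ and $\int|f'|\lesssim D$, gives
$$
m_i\lesssim DR^{-1/4}.\tag{17}
$$

Third, consider one factor of width $d$. By (9), the quantity $\tau^{-1}\int|\beta(\theta+\tau)-\beta(\theta)|^2d\theta$ is $\lesssim\tau/d$ if $\tau\le d$. If $\tau>d$, it is $\lesssim(d/\tau)(1+\ln(\tau/d))$; use the first bound in (9) for $|\theta-s|\le2\tau$, and the second elsewhere. Telescoping over the factors of $f$ gives
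$$
m_i\lesssim\sum_\beta\min\{\tau/d_\beta,\ d_\beta/\tau\}^{1/3}.\tag{18}
$$

Take the geometric mean of (17) and (18). The indices that satisfy (14) then contribute $\lesssim D^{3/2}R^{-1/8}\lesssim1$ in total. There are $\lesssim\ell$ other indices, and (16) applies to each. Consequently,
$$
\|f_j\|_1\lesssim1+\ell\Big(\int|f_j||f_j'|\Big)^{1/2}.
$$
With (13), this yields
$$
\sum_j\big(\|\varphi g_j\|_1^2+\|\bar\varphi g_j\|_1^2\big)\lesssim n\ell^7 .
$$

Finally, write $g_j=g_{j,1}+ig_{j,2}$, where both filters have real coefficients. Then $\sum_j(g_{j,1}^2-g_{j,2}^2)=1$. Since $\varphi$ has real coefficients, passing to these parts increases neither norm. The pairs $(g_{j,1},g_{j,1})$ and $(g_{j,2},-g_{j,2})$ therefore have the required properties. ∎
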